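# Rate-cost Trade-offs in Noiseless $H_\infty$ Control near the Data-Rate Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $H_\infty$ control of a noiseless linear system over a digital channel when the initial state satisfies $\alpha\le\|x_0\|\le\beta$. Malik, Kostina and Hassibi determined the scalar rate-cost trade-off at high rates. We treat the opposite limit, in which the margin $\eta$ between the rate and the stabilization threshold vanishes. For a scalar system with pole $A$ and alphabet size $L$, the optimal normalized excess cost is asymptotic to $\ln^2(\beta/\alpha)/(3(L^2-A^2))$ as $|A|\uparrow L$. For even $L$, our converse is tight up to an additive constant in this limit, and within a factor of three at every stabilizing rate. The matching scheme uses a sine compander, and its worst-case cost is asymptotically the best average cost under a log-uniform initial state. For every stabilizable vector system with an eigenvalue outside the unit circle, and $\beta\ge2\alpha$, the optimal gain has exact order $\ln^{1/r}(\beta/\alpha)\,\eta^{-1/2-s}$ as $\eta\downarrow0$. Here $r$ and $s$ are explicit functions of the Jordan structure, and every rational $s\ge0$ occurs.

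## I. Introduction

### A. Literature Context

A feedback loop closed over a digital link needs a minimum data rate. By the data-rate theorem [2]–[4], the threshold for stabilizing a linear system with state matrix $A$ is

$$h=\sum_i\big[\log_2|\lambda_i(A)|\big]_+ \tag{1}$$

bits per sample. The theorem does not say how large the transients must be when the rate is barely above $h$.

Average-cost versions of this question are well studied. Kostina and Hassibi [5] bound the rate needed for a given quadratic cost under stochastic disturbances. Closer to our setting, Nair, Huang and Evans [6] average the infinite-horizon quadratic cost over a random initial state, and find the exact optimum when that state is uniformly distributed. Fagnani and Zampieri [7] relate the complexity of a quantized controller to its convergence time. For worst-case objectives, logarithmic quantizers with infinitely many levels were introduced in [8], [9]. Martins [10] showed that finitely many levels cannot give an unstable plant a finite $\ell_p$ gain.

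Malik, Kostina and Hassibi [1] obtained a finite-rate $H_\infty$ problem by confining the uncertainty to an initial state in an annulus. They prove a scalar converse from the time-zero cost. They also give a scheme for real-diagonalizable systems, which quantizes logarithmically once and uniformly afterwards. In the scalar case the two bounds agree at high rates. Near the threshold (1), their lower bound on the cost stays bounded while their upper bound diverges. For vector systems they give no cost-dependent converse.

### B. Contributions

We determine how far these bounds can be improved near the threshold.

For scalar systems, we prove a converse that counts the cost at all times, and we attain it asymptotically. Its leading constant is that of a *mean-square* quantization error, although the objective is a supremum over initial states and the code is deterministic. A sine compander makes this possible by giving finer future resolution to the states that have already incurred large errors. The cost of the scheme in [1] is asymptotically more than three times the optimum.

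For vector systems with an eigenvalue outside the unit circle, and $\beta\ge2\alpha$, we prove bounds that match up to constant factors as $\eta=R-h\downarrow0$. Diagonalizability is not assumed. Jordan blocks on the unit circle contribute nothing to (1), but they change the exponent with which the gain diverges. For example, the gain has order $\eta^{-1/2}$ for an inverted pendulum and $\eta^{-1}$ for a pendulum on a frictionless cart.

### C. Paper Organization

Section II states the problem. Sections III and IV give the lower and upper bounds, and Section V evaluates them on examples. The achievability proofs are in the appendices.

## II. Preliminaries

### A. Notations

We use $\|\cdot\|$ for the Euclidean norm and its induced norm, $A^*$ for the transpose, and $[a]_+=\max\{a,0\}$. The positive constants $c,C$ may change from line to line. They may depend on the system, the weights and the digit base $b$ below, but not on $\alpha,\beta,\eta$ or $t$. For $y>0$, let

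$$\psi(y)=1-\frac{\tanh y}{y}=\frac1y\int_0^y\tanh^2z\,dz .$$

Then

$$\max\Big\{\frac{\tanh^2y}{3},\ \frac{y^2}{3}-\frac{2y^4}{15}\Big\}\le\psi(y)\le\frac{y^2}{3}. \tag{2}$$

Two of these bounds follow from $(z/y)\tanh y\le\tanh z\le z$ on $[0,y]$. The third follows from $z^2-\tanh^2z\le2z^2\psi(z)\le2z^4/3$.

### B. Dynamical System

The system is

$$x_{t+1}=Ax_t+B_uu_t,\qquad x_0\in\Omega_0=\{x\in\mathbb R^d:\alpha\le\|x\|\le\beta\},$$

with $(A,B_u)$ stabilizable and $0<\alpha<\beta$. Put $T=\ln(\beta/\alpha)$.

In a real Jordan basis, $A=\operatorname{diag}(A_{\rm u},A_{\rm c},A_{\rm s})$, with eigenvalues outside, on and inside the unit circle, respectively. We write $x^{\rm u},x^{\rm c},x^{\rm s}$ for the corresponding coordinates, and $n_{\rm u}$ for the size of $A_{\rm u}$. The matrix $A_{\rm u}$ has diagonal blocks

$$A_i=\rho_iO_iU_i\in\mathbb R^{d_i\times d_i},\qquad\rho_i>1, \tag{3}$$

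where $O_i$ is orthogonal, $U_i$ is upper triangular with unit diagonal, and $O_iU_i=U_iO_i$. Note that $|\det A_{\rm u}|=2^h$.

Give the coordinates of a Jordan block of $A_{\rm c}$ of size $m$ the *depths* $0,1,\dots,m-1$, with depth $0$ for the eigenvector. A conjugate pair of blocks has two real coordinates of each depth. Let $j_l$ be the depth of $x^{\rm c}_l$.

**Definition II.1.** For $n_{\rm u}\ge1$, let $s\ge0$ be the unique solution of

$$n_{\rm u}s=\sum_l[j_l-s]_+ . \tag{4}$$

Put $\mathcal J=\{l:j_l>s\}$ and $r=n_{\rm u}+|\mathcal J|$, so that $rs=\sum_{l\in\mathcal J}j_l$.

The following elementary estimate is of the kind used to compute the slow entropy of unipotent flows [11].

**Lemma II.2.** For all $z$,

$$\|A_{\rm c}^tz\|\le C\sum_l(t+1)^{j_l}|z_l|,\qquad \frac1t\sum_{\tau<t}\|A_{\rm c}^\tau z\|^2\ge c\sum_lt^{2j_l}z_l^2 .$$

The first inequality holds for all $t\ge0$, and the second for all $t\ge C$.

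*Proof.* It suffices to treat one complex Jordan block $J$ with eigenvalue $|\lambda|=1$. Coordinate $i$ of $J^\tau z$ is $\sum_{j\ge i}\binom{\tau}{j-i}\lambda^{\tau-j+i}z_j$, which gives the first bound.

Coordinate $0$ has modulus $|\sum_jt^{-j}\binom\tau j\zeta_j|$, where $\zeta_j=t^j\lambda^{-j}z_j$. Its mean square over $0\le\tau<t$ is a Hermitian form in $\zeta$. As $t\to\infty$, this form converges to $\int_0^1|\sum_j\zeta_jy^j/j!|^2dy$, which is positive definite. ∎

### C. Communication Channel

The observer sees the state and sends $b$-ary digits without error. At rate $R$, the controller has received $\lfloor(t+1)R/\log_2b\rfloor$ digits when it chooses $u_t$. The choice $b=L$, $R=\log_2L$ is the *fixed-alphabet channel* of [1], which we use for all scalar results.

Let $\eta=R-h$. Our vector results hold under either of the following meanings of the *low-rate limit* $\eta\downarrow0$. In both, $\alpha$, $\beta$ and the weights are fixed.

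1. The system and $b$ are fixed, and $R\downarrow h$.
2. The channel has a fixed alphabet. We start from a stabilizable system with threshold $\log_2L$ and multiply its block $A_{\rm u}$ by $2^{-\eta/n_{\rm u}}$.

In the second case only the numbers $\rho_i$ in (3) vary, and they converge to limits greater than one. For small $\eta$ the system remains stabilizable, and the matrices $P,M$ below remain bounded. The constants in our proofs are therefore uniform in $\eta$ in both cases.

### D. $H_\infty$ Control Objective

Fix $\Pi_0,Q,W\succ0$ and $P_f\succeq0$, and let

$$J_N(x_0)=x_{N+1}^*P_fx_{N+1}+\sum_{t=0}^N(u_t^*Qu_t+x_t^*Wx_t).$$

**Definition II.3.** The *gain* $\gamma$ of a deterministic causal coding-and-control strategy is given by

$$\gamma^2=\limsup_{N\to\infty}\ \sup_{x_0\in\Omega_0}\frac{J_N(x_0)}{x_0^*\Pi_0^{-1}x_0}.$$

The *optimal gain* $\gamma_\star$ is its infimum over all strategies for the given channel.

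Thus Problem II.1 of [1] is solvable at level $\gamma$ exactly when $\gamma>\gamma_\star$.

Let $P$ be the stabilizing solution of $P=A^*PA+W-M$, where

$$R_e=Q+B_u^*PB_u,\qquad K=R_e^{-1}B_u^*PA,\qquad M=K^*R_eK .$$

Completing squares gives the standard identity [1, eq. (7)]

$$J_N=x_0^*Px_0+\sum_{t=0}^N\|R_e^{1/2}(u_t+Kx_t)\|^2+x_{N+1}^*(P_f-P)x_{N+1}. \tag{5}$$

If the gain $\gamma$ is finite, then $x_t\to0$ because $W\succ0$. Hence

$$\sum_{t\ge0}\|R_e^{1/2}(u_t+Kx_t)\|^2\le x_0^*(\gamma^2\Pi_0^{-1}-P)x_0,\qquad x_0\in\Omega_0. \tag{6}$$

Write $x_t=A^tx_0+\xi_t$, where $\xi_t$ depends only on past controls. As in [3], control reduces to successive description of $x_0$. A *code* maps $x_0$ to a digit stream and forms an estimate $y_t$ of $x_0$ from the digits received by time $t$.

**Lemma II.4.** If a code has errors $e_t=A^t(x_0-y_t)$ that tend to zero uniformly on $\Omega_0$, then

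$$\gamma_\star^2\le\sup_{x_0\in\Omega_0}\frac{x_0^*Px_0+\sum_te_t^*Me_t}{x_0^*\Pi_0^{-1}x_0}.$$

*Proof.* Apply $u_t=-K(A^ty_t+\xi_t)$. Then $u_t+Kx_t=Ke_t$ and $x_{t+1}=(A-B_uK)x_t+B_uKe_t$. Since $A-B_uK$ is Schur, $x_t\to0$ uniformly. Now use (5). ∎

A *scalar system* will mean one with scalar state, scalar input and $K\ne0$. For such a system, the normalized excess cost of [1] is

$$B_\gamma=\frac{\gamma^2\Pi_0^{-1}-P}{M},\qquad B_\star=B_{\gamma_\star}.$$

## III. Converse

Both lower bounds replace the supremum over $x_0$ by an average that gives equal weight to all scales. We begin with the scalar case.

**Theorem III.1.** For a scalar system and any alphabet size $L\ge2$,

$$B_\star\ge\underline B:=\sum_{t\ge0}A^{2t}\,\psi\Big(\frac{T}{L^{t+1}}\Big). \tag{7}$$

The series diverges if $|A|\ge L$. If $|A|<L$, then

$$\frac{T^2}{3(L^2-A^2)}-\frac{2T^4}{15(L^4-A^2)}\le\underline B\le\frac{T^2}{3(L^2-A^2)}. \tag{8}$$

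*Proof.* Fix a strategy with finite gain $\gamma$. Since $K\ne0$, also $A\neq0$, so we can define $y_t$ by $u_t=-K(A^ty_t+\xi_t)$. Then (6) becomes

$$\sum_tA^{2t}(1-y_t/x_0)^2\le B_\gamma . \tag{9}$$

Fix $t$. The values of $y_t$ form a set $Y$ with at most $N=L^{t+1}$ elements. We integrate $g(x)=\min_{y\in Y}(1-y/x)^2$ against $dx/|x|$, which gives $\Omega_0$ mass $2T$.

On an interval $[p,q]\subset(0,\infty)$ of logarithmic length $\ell=\ln(q/p)$, minimizing a quadratic in $y$ gives

$$\min_y\int_p^q\Big(1-\frac yx\Big)^2\frac{dx}{x}=\ell-2\,\frac{q-p}{q+p}=\ell-2\tanh\frac\ell2 .$$

Assign each point of $\Omega_0$ to a nearest element of $Y$. The points assigned to $y$ that have the same sign as $y$ form a possibly empty interval, of logarithmic length $\ell_y$. Outside these intervals, $g\ge1$. Since $\sum_y\ell_y\le2T$, and $\tanh$ is increasing and concave on $[0,\infty)$,

$$\int_{\Omega_0}g\,\frac{dx}{|x|}\ge2T-2\sum_y\tanh\frac{\ell_y}2\ge2T-2N\tanh\frac TN=2T\,\psi\Big(\frac TN\Big).$$

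Bound each term of (9) below using its function $g$, and integrate. This proves (7). The remaining claims follow from (2). ∎

For vector systems, we examine a time window of length about $1/\eta$. During this window the surplus rate has supplied only a bounded number of bits.

**Theorem III.2.** Suppose that $n_{\rm u}\ge1$ and $\beta\ge2\alpha$. In the low-rate limit,

$$\liminf_{\eta\downarrow0}\ \eta^{1+2s}\gamma_\star^2\ge c\,T^{2/r}.$$

*Proof.* Let $S=\lfloor\log_2(\beta/\alpha)\rfloor\ge1$. Fix a closed ball $E\subset\{1<\|x\|<2\}$ of positive radius and a number $a>0$ such that $a\le\|x^{\rm u}\|\le3a/2$ on $E$. The sets $E_\nu=2^\nu\alpha E$, $0\le\nu<S$, lie in $\Omega_0$. Draw $x_0$ by choosing $\nu$ uniformly and then a uniform point of $E_\nu$. Set

$$n=\lceil1/\eta\rceil,\qquad\delta=c_0S^{1/r}n^s,$$

where the constant $c_0$ is chosen below.

Fix a strategy and a time $n\le t<2n$. There are at most $2^{Rt}$ message histories $\mu$ through time $t-1$, and each determines $\xi_0^\mu,\dots,\xi_t^\mu$. Let $G_t^\mu$ be the closed set of $x\in\bigcup_\nu E_\nu$ such that

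$$\|A^tx+\xi_t^\mu\|^2+\frac1t\sum_{\tau<t}\|A^\tau x+\xi_\tau^\mu\|^2\le\delta^2\|x\|^2 .$$

Take two points $x\in E_\nu$ and $x'\in E_{\nu'}$ of $G_t^\mu$, with $\nu'\le\nu$, and put $z=(x-x')/(2^\nu\alpha)$. By the triangle inequality,

$$\|A^tz\|^2+\frac1t\sum_{\tau<t}\|A^\tau z\|^2\le16\delta^2 .$$

Lemma II.2 then gives, for small $\eta$,

$$\|A_{\rm u}^tz^{\rm u}\|\le C\delta,\qquad|z_l^{\rm c}|\le C\delta n^{-j_l}. \tag{10}$$

If $\nu'<\nu$, then $\|z^{\rm u}\|\ge a/4$. This contradicts (10) for small $\eta$, because $\|A_{\rm u}^{-t}\|$ decays exponentially in $n$ while $\delta$ grows at most polynomially. Thus $G_t^\mu$ meets at most one $E_\nu$.

To bound its volume, use (10) for the unstable coordinates and for $l\in\mathcal J$, and use the boundedness of $E$ for all other coordinates. We obtain

$$\Pr(G_t^\mu)\le\frac CS\,\delta^{n_{\rm u}}2^{-ht}\prod_{l\in\mathcal J}\delta n^{-j_l}=Cc_0^r\,2^{-ht}.$$

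For $\eta\le1$ we have $\eta t\le4$. The union over $\mu$ therefore has probability at most $16Cc_0^r$. Choose $c_0$ to make this at most $1/2$.

By averaging over $t$, some $x_0$ lies outside $\bigcup_\mu G_t^\mu$ for at least $n/2$ of the times $n\le t<2n$. Its trajectory satisfies

$$\frac n2\delta^2\|x_0\|^2\le\sum_{t=n}^{2n-1}\Big(\|x_t\|^2+\frac1t\sum_{\tau<t}\|x_\tau\|^2\Big)\le2\sum_{\tau<2n}\|x_\tau\|^2 .$$

Hence $\gamma^2\ge\frac14\lambda_{\min}(W)\lambda_{\min}(\Pi_0)\,n\delta^2$. The required smallness of $\eta$ does not depend on the strategy, and $S\ge T/(2\ln2)$. The theorem follows. ∎

## IV. Achievability

A uniform quantizer with cell half-width $w$ has mean-square error $w^2/3$ and worst-case squared error $w^2$. Under repeated uniform refinement, a cell endpoint suffers the worst case at every step. To attain (7), a code must instead make the accumulated error of every initial state close to the average or smaller.

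We do this by applying a compander [12] at each refinement. It gives narrower subcells to states near the edge of the current cell.

**Definition IV.1 (Sine-companded quantizer).** Given $a>0$ with $0.96L^2\le a^2<L^2$, let $\omega\in(0,\pi/2)$ solve $\sin\omega/\omega=a/L$. For $v\in[-1,1]$, define

$$\phi_j(v)=\frac{1}{\sin\omega}\,\sin\Big(\omega\,\frac{v+2j-L-1}{L}\Big),\qquad j=1,\dots,L .$$

These maps are increasing, and their images tile $[-1,1]$. Given $v_0\in[-1,1]$, the encoder successively chooses symbols $\sigma_k$ and points $v_k\in[-1,1]$ with $v_{k-1}=\phi_{\sigma_k}(v_k)$. After $k\ge0$ symbols, the decoder outputs $\Phi_k(0)$, where $\Phi_k=\phi_{\sigma_1}\circ\dots\circ\phi_{\sigma_k}$ and $\Phi_0$ is the identity.

The sine is chosen because it satisfies

$$a^2\phi_j'(v)^2=1-\sin^2\!\omega\;\phi_j(v)^2 . \tag{11}$$

This identity makes the cost telescope along every trajectory.

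**Theorem IV.2.** Consider a scalar system with $|A|<L$, and put $\epsilon=1-A^2/L^2$. If $L$ is even, then for every $T>0$,

$$\underline B\le B_\star\le\min\{3,\ 1+50\epsilon\}\,\underline B . \tag{12}$$

For every fixed $L\ge2$ and $T>0$,

$$B_\star\sim\frac{T^2}{3(L^2-A^2)}\qquad\text{as }|A|\uparrow L. \tag{13}$$

For even $L$, the two sides of (13) differ by $O(1)$.

*Proof sketch.* The first symbols give the sign of $x_0$ and a short interval containing $\ln|x_0|$. Definition IV.1 refines that interval, with $a$ just above $|A|$. Identity (11) bounds the accumulated squared error by about $1/\sin^2\omega\approx1/(3\epsilon)$. Appendix I contains the full proof.

**Remark IV.3 (The factor three).** The proof of Theorem III.1 bounds the log-uniform *average* of the cost in (9). Thus the optimal worst-case and average costs are asymptotically equal at the threshold. At high rates, the constant $3$ in (12) cannot be reduced. Indeed, [1, Th. III.1] gives $B_\star\ge\tanh^2(T/L)$. Together with (8) and (12), this shows that $B_\star/\underline B\to3$ as even $L\to\infty$ with $A,T$ fixed.

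For vector systems, the code must describe each unstable block with only a bounded total number of wasted digits, even under the shear $U_i^t$. We use a time-varying version of the digit construction for self-affine tiles [13].

**Definition IV.4 (Sheared lattice quantizer).** Let $U\in\mathbb R^{m\times m}$ be upper triangular with unit diagonal. Let $(q_t)_{t\ge t_0}$ be nondecreasing integers, and put $\Lambda_t=b^{-q_t}\mathbb Z^m$. Define $\pi_t(x)$ to be the point $y\in\Lambda_t$ with

$$U^t(x-y)\in b^{-q_t}[0,1)^m .$$

Back substitution shows that this point exists and is unique. The *children* of $y\in\Lambda_t$ are the points $y'\in\Lambda_{t+1}$ with $\pi_t(y')=y$.

The cell $\pi_t^{-1}(y)$ is a fundamental domain of $\Lambda_t$. It contains one point of each coset of $\Lambda_t$ in $\Lambda_{t+1}$. Naming a child therefore takes exactly $m(q_{t+1}-q_t)$ digits.

**Theorem IV.5.** Suppose that $n_{\rm u}\ge1$ and $\beta\ge2\alpha$. In the low-rate limit,

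$$\limsup_{\eta\downarrow0}\ \eta^{1+2s}\gamma_\star^2\le C\,T^{2/r}.$$

Together with Theorem III.2, this gives

$$c\,\frac{T^{1/r}}{(R-h)^{1/2+s}}\le\gamma_\star\le C\,\frac{T^{1/r}}{(R-h)^{1/2+s}} \tag{14}$$

for all sufficiently small $R-h>0$. How small $R-h$ must be may depend on $T$, but $c$ and $C$ do not.

*Proof sketch.* The code tolerates a relative error of order $T^{1/r}\eta^{-s}$ for about $1/\eta$ steps. This saves digits on the unstable modes. The saved digits describe the scale of $x_0$ and the coordinates of depth greater than $s$. Equation (4) balances the savings against this expense. Appendix II contains the full proof.

**Remark IV.6 (Possible exponents).** For the diagonalizable systems of [1] with $n_{\rm u}\ge1$, we have $s=0$ and $r=n_{\rm u}$. Every positive rational $s=p/q$ also occurs. To see this, put $j=\lfloor s\rfloor+1$. Take $B_u=I$, $p$ Jordan blocks of size $j+1$ at the eigenvalue $1$, and $qj-p$ unstable modes. Then $s$ solves (4).

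## V. Examples

The numbers in this section are evaluations of the formulas above.

For a scalar system and even $L$, the guarantee of [1, Remark IV.5] can be written as

$$B_\star\le\tanh^2\frac TL+\frac{(e^{2T/L}-1)^2}{4}\cdot\frac{A^2}{L^2-A^2}.$$

That scheme incurs this cost at $x_0=\alpha$. By (13), the ratio of its cost to the optimum tends, as $|A|\uparrow L$, to

$$3\Big(\frac{e^{2T/L}-1}{2T/L}\Big)^2>3 .$$

For $\beta/\alpha=20$, the limit is about $16$ when $L=4$ and about $121$ when $L=2$. With $\beta/\alpha=20$, $L=4$ and $A=3.99$, the bounds of [1] give $0.40\le B_\star\le601$. Equations (8) and (12) give $37.3\le B_\star\le46.8$.

The table evaluates (14). The mechanical systems are frictionless, linearized at the upright position, and sampled.

| System | $n_{\rm u}$ | Depths | $s$ | $r$ | Order of $\gamma_\star$ |
|---|---|---|---|---|---|
| Inverted pendulum | 1 | none | 0 | 1 | $T\eta^{-1/2}$ |
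| Pendulum on a cart | 1 | 0, 1 | 1/2 | 2 | $T^{1/2}\eta^{-1}$ |
| Double pendulum on a cart | 2 | 0, 1 | 1/3 | 3 | $T^{1/3}\eta^{-5/6}$ |
| One unstable mode and a chain of four integrators | 1 | 0, 1, 2, 3 | 5/3 | 3 | $T^{1/3}\eta^{-13/6}$ |

## VI. Conclusion

For the noiseless problem of [1], we found the exact leading term of the scalar cost at the data-rate threshold. For vector systems with an eigenvalue outside the unit circle and $\beta\ge2\alpha$, we found the exact order of the gain, including its dependence on the dynamic range.

The leading constant for vector systems remains open, as does the exact scalar cost at intermediate rates. When an unstable Jordan block is nontrivial, our encoder is obtained by a compactness argument, and we make no claim about its complexity.

## Appendix I: Proof of Theorem IV.2

**Lemma A.1.** In Definition IV.1, put $\epsilon_a=1-a^2/L^2$ and $\Delta_k=v_0-\Phi_k(0)$. For every $v_0\in[-1,1]$ and $0<w\le1$,

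$$\sum_{k\ge0}a^{2k}\big(1-e^{-w\Delta_k}\big)^2\le w^2\Big(\frac1{3\epsilon_a}+8\Big).$$

*Proof.* Let $p_k=a^{2k}\Phi_k'(v_k)^2$, so that $p_0=1$. The chain rule and (11) give $p_{k+1}=p_k(1-v_k^2\sin^2\omega)$. Summing the differences,

$$\sum_{k\ge0}p_kv_k^2\le\frac1{\sin^2\omega}. \tag{15}$$

From $\sin\omega\ge\omega-\omega^3/6$ we get $\epsilon_a\le\omega^2/3$. Also $\sin^2\omega=(1-\epsilon_a)\omega^2$ and $\epsilon_a\le0.04$. Hence

$$\frac1{\sin^2\omega}\le\frac1{3\epsilon_a(1-\epsilon_a)}\le\frac1{3\epsilon_a}+0.35 . \tag{16}$$

We next compare $\Delta_k$ with its linearization. The assumption on $a$ implies $a\ge1.959$ and $\omega<0.36$. Consequently,

$$\sum_{i\ge0}a^{-i}\le2.05,\qquad\sin^2\omega\le\frac18,\qquad\omega\tan\omega\le1.1\sin^2\omega .$$

On $[-1,1]$ we have $0<\phi_j'\le1/a$ and $|(\ln\phi_j')'|\le(\omega/L)\tan\omega$. By the chain rule,

$$|(\ln\Phi_k')'|\le\frac{\omega\tan\omega}{L}\sum_{i\ge0}a^{-i}\le D:=1.15\sin^2\omega .$$

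Apply the mean value theorem to $\Delta_k=\Phi_k(v_k)-\Phi_k(0)$. It gives

$$|\Delta_k|\le a^{-k},\qquad a^{2k}\Delta_k^2\le e^{2D}p_kv_k^2 .$$

Since $2D<0.3$, we have $e^{2D}\le1+2.4D\le1+3\sin^2\omega$. With (15) and (16),

$$\sum_ka^{2k}\Delta_k^2\le\frac1{3\epsilon_a}+3.35 .$$

Finally, $(1-e^{-z})^2\le(e^{|z|}-1)^2\le z^2+2|z|^3$ for $|z|\le1$. The last inequality holds at $|z|=1$, and hence on the whole range because the power series of $(e^y-1)^2$ has nonnegative coefficients. With $z=w\Delta_k$, the cubic terms contribute at most $2w^3\sum_ka^{-k}\le4.1w^2$. The lemma follows. ∎

*Proof of Theorem IV.2.* The lower bounds come from Theorem III.1. By Lemma II.4,

$$B_\star\le\sup_{x_0\in\Omega_0}\sum_tA^{2t}(1-y_t/x_0)^2$$

for every code whose summands tend to zero uniformly.

*Step 1: the factor three.* Let $L$ be even. At time $t$, divide each component of $\Omega_0$ into $L^{t+1}/2$ cells of equal logarithmic length. These partitions are nested, and each cell has $L$ subcells. As in [1], reconstruct at the harmonic mean of the cell endpoints. The relative error is at most $\tanh(T/L^{t+1})$, so the summands tend to zero uniformly. By (2),

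$$B_\star\le\sum_tA^{2t}\tanh^2(T/L^{t+1})\le3\underline B .$$

This proves (12) when $\epsilon\ge0.04$.

*Step 2: the companded code.* Assume $\epsilon<0.04$, and allow either parity of $L$. Choose $m\ge0$ such that

$$w:=\frac{T}{2\lfloor L^{m+1}/2\rfloor}\le1 .$$

The symbols at times $0,\dots,m$ specify the sign of $x_0$ and an interval $[z-w,z+w]$ containing $\ln|x_0|$. Write $\ln|x_0|=z+wv_0$, and encode $v_0$ by Definition IV.1 with some $a\in(|A|,L)$. Set

$$y_t=0\quad(t<m),\qquad y_{m+k}=\operatorname{sign}(x_0)\,e^{z+w\Phi_k(0)}\quad(k\ge0).$$

Then $y_{m+k}/x_0=e^{-w\Delta_k}$. By Lemma A.1, the summand at time $m+k$ is $O((|A|/a)^{2k})$, uniformly in $x_0$. Apply Lemma II.4 and then let $a\downarrow|A|$ to obtain

$$B_\star\le\sum_{t<m}A^{2t}+A^{2m}w^2\Big(\frac1{3\epsilon}+8\Big). \tag{17}$$

*Step 3: even alphabets.* Take the least $m\ge0$ with $w=T/L^{m+1}\le1$. If $m=0$, the first sum in (17) is empty. Otherwise $w>1/L$. Since $A^2-1\ge0.71L^2$, that sum is then at most $A^{2m}/(A^2-1)\le1.5A^{2m}w^2$.

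On the other hand, keep the terms $t\ge m$ of (7), and use (2), $w\le1$ and $A^2/L^4\le1/4$. This gives

$$\underline B\ge A^{2m}w^2\Big(\frac1{3\epsilon}-0.2\Big).$$

Therefore

$$\frac{B_\star}{\underline B}\le\frac{1+28.5\epsilon}{1-0.6\epsilon}\le1+30\epsilon,$$

which completes (12). Combining (12) with (8) proves (13), with error $O(1)$, for even $L$.

*Step 4: odd alphabets.* For each fixed sufficiently large $m$, (17) gives

$$\limsup_{|A|\uparrow L}\ \epsilon B_\star\le\frac{L^{2m}T^2}{3(L^{m+1}-1)^2}.$$

As $m\to\infty$, the right side tends to $T^2/(3L^2)$. Together with (7) and (8), this proves (13). ∎

## Appendix II: Proof of Theorem IV.5

**Lemma A.2.** In Definition IV.4, suppose that $b^{q_\tau-q_t}\ge\rho^{\tau-t}/b$ for some $\rho>1$ and all $\tau\ge t\ge t_0$. Then for every $x\in\mathbb R^m$ there are points $y_t\in\Lambda_t$, $t\ge t_0$, such that $y_{t+1}$ is a child of $y_t$ and

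$$\|U^t(x-y_t)\|\le C_1b^{-q_t},\qquad C_1=b\sqrt m\sum_{i\ge0}\|U^{-i}\|\rho^{-i}<\infty .$$

*Proof.* The series converges because $\|U^{-i}\|$ grows at most polynomially. For a horizon $N$, put $y_{N+1}^N=x$ and define $y_t^N=\pi_t(y_{t+1}^N)$ backwards in time. Then

$$\|U^t(x-y_t^N)\|\le\sum_{\tau=t}^N\|U^{t-\tau}\|\,\|U^\tau(y_{\tau+1}^N-y_\tau^N)\|\le\sqrt m\sum_{\tau=t}^N\|U^{t-\tau}\|b^{-q_\tau}\le C_1b^{-q_t}.$$

For each $t$, the points $y_t^N$, $N\ge t$, therefore lie in a finite subset of $\Lambda_t$. A diagonal subsequence in $N$ makes each of them eventually constant. The limits have the required properties. ∎

*Proof of Theorem IV.5.* Let $S=\lfloor\log_2(\beta/\alpha)\rfloor\ge1$ and $n=1/\eta$. Write $x_0=2^\nu\alpha X$, with $\nu\in\{0,\dots,S\}$ and $1\le\|X\|<2$. Scale the Jordan basis so that the coordinate vector of every such $X$ has norm at most one. Define

$$\delta_t=C_0S^{1/r}n^s\,2^{-\eta t/(2d)},\qquad t_i=\Big\lceil\frac{(s+1/4)\ln n}{\ln\rho_i}\Big\rceil,$$

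and put $t_-=\min_it_i$ and $t_+=\max_it_i$. Both $t_-$ and $t_+$ have order $\ln n$. The constant $C_0\ge1$ will depend only on $b$ and $d$. Throughout, $n$ is sufficiently large in terms of the system, $C_0$ and $S$.

*Step 1: the code.* Every digit has a due time that does not depend on $x_0$. Digits are sent in order of their due times.

1. The index $\nu$ takes $\lceil\log_b(S+1)\rceil$ digits and is due at time $t_-$.

2. The component $X^i$ in the unstable block $i$ is estimated by zero before time $t_i$. From then on, apply Lemma A.2 with $U=U_i$, $\rho=\rho_i$ and
$$q_{i,t}=\lceil\log_b(\rho_i^t/\delta_t)\rceil .$$
The hypothesis of the lemma holds because $\delta_t$ decreases. The resulting estimates $Y_t^i$ satisfy
$$\|A_i^t(X^i-Y_t^i)\|=\rho_i^t\|U_i^t(X^i-Y_t^i)\|\le C\delta_t . \tag{18}$$
At the starting time, $b^{-q_{i,t_i}}\le C_0S^{1/r}n^{-1/4}$ and $\|U_i^{-t_i}\|\le C(\ln n)^d$. Hence $q_{i,t_i}\ge0$ and $\|X^i-Y_{t_i}^i\|\le1$. The first estimate is thus a lattice point of $[-2,2]^{d_i}$, and can be named with $d_i(q_{i,t_i}+3)$ digits. Later estimates are named as children. In total, $d_i(q_{i,t}+3)$ digits of this block are due by time $t\ge t_i$.

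3. The coordinate $X_l^{\rm c}$ is estimated by zero before time $t_+$. By time $t\ge t_+$, the first
$$\Big\lceil\big[\log_b\big((t+1)^{j_l}/\delta_t\big)\big]_+\Big\rceil$$
digits of its uniform $b$-ary expansion in $[-1,1]$ are due. The midpoint estimate has error at most $\delta_t(t+1)^{-j_l}$. By Lemma II.2,
$$\|A_{\rm c}^t(X^{\rm c}-Y_t^{\rm c})\|\le C\delta_t . \tag{19}$$

4. The stable component is always estimated by zero.

The estimate of $x_0$ is $y_t=2^\nu\alpha Y_t$. It is zero before time $t_-$, so the decoder does not need $\nu$ earlier.

*Step 2: all digits arrive on time.* Let $D_t$ be $\log_2b$ times the number of digits due by time $t$. It suffices to show that $D_t\le Rt$. In this step, $C$ depends only on $b$ and $d$.

For $t<t_-$, we have $D_t=0$.

For $t_-\le t<t_+$, at least one unstable block has not started. Since $\sum_id_i\log_2\rho_i=h$ and $-\log_2\delta_t\le\eta t/(2d)$,

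$$D_t\le\log_2S+C+Rt-t_-\min_i\log_2\rho_i .$$

This is at most $Rt$ for large $n$, because $t_-\to\infty$.

For $t\ge t_+$,

$$D_t\le\log_2S+C+ht-n_{\rm u}\log_2\delta_t+\sum_l\big[j_l\log_2(t+1)-\log_2\delta_t\big]_+ .$$

Use $t+1\le n(1+\eta t)$ and $\sum_lj_l\le d^2$ to get

$$D_t\le ht+\frac{\eta t}2+d^2\log_2(1+\eta t)+C+\Gamma,$$

where

$$\Gamma=\log_2S-n_{\rm u}\log_2\delta_0+\sum_l\big[j_l\log_2n-\log_2\delta_0\big]_+ .$$

For large $n$, the positive terms of the last sum are exactly those with $l\in\mathcal J$. By Definition II.1,

$$\Gamma=\log_2S+rs\log_2n-r\log_2\delta_0=-r\log_2C_0 .$$

Choose $C_0$ so that

$$\log_2C_0\ge C+\sup_{y\ge0}\big(d^2\log_2(1+y)-y/2\big).$$

Then $D_t\le ht+\eta t=Rt$.

*Step 3: the cost.* Before their starting times, the unstable and unit-circle components have propagated errors at most $Cn^{s+1/4}(\ln n)^d$. This phase lasts $O(\ln n)$ steps, so it contributes $o(n^{1+2s})$ to the sum of squared errors. The stable component contributes $O(1)$. All remaining errors are bounded by (18) and (19), and

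$$\sum_{t\ge0}\delta_t^2=\frac{\delta_0^2}{1-2^{-\eta/d}}\le CS^{2/r}n^{1+2s}.$$

Since $\|x_0\|\ge2^\nu\alpha$, we obtain, uniformly on $\Omega_0$,

$$\sum_{t\ge0}\|A^t(x_0-y_t)\|^2\le\big(CS^{2/r}+o(1)\big)\,n^{1+2s}\|x_0\|^2 .$$

For fixed $\eta$, the errors also tend to zero uniformly as $t\to\infty$. Lemma II.4 and $S\le T/\ln2$ complete the proof. ∎
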